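\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qfix}{\mathcal{Q}_{\rm fix}}
\newcommand{\Qsh}{\mathcal{Q}_{\rm sh}}
\newcommand{\Qdiag}{\mathcal{Q}_{\rm diag}}
\newcommand{\Qall}{\mathcal{Q}_{\rm all}}

\title{Posterior Collapse of a Nonlinear Latent Variable Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear variational autoencoder, the collapsed solution is a global minimum exactly when $\beta\eta_{\rm dec}^2$ is at least the top eigenvalue of the data covariance. We study the same question for arbitrary data and arbitrary nonlinear networks. The eigenvalue is then replaced by the optimal sub-Gaussian variance proxy $\kappa$ of the data. For Gaussian encoders of any latent dimension, the threshold lies between $\kappa/3$ and $\kappa$. Its ratio to $\kappa$ tends to one when $\kappa$ dominates the eigenvalue. We also bound the optimal loss from both sides at every $\beta$, and determine when the linear solution remains optimal. For almost every finite training set, the eigenvalue criterion gives the wrong global threshold and the transition is discontinuous.
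\end{abstract}

\section{Introduction}

A variational autoencoder (VAE) suffers posterior collapse when its approximate posterior equals the prior, so that the latent code says nothing about the input. Sometimes training has simply stopped at a poor solution. Sometimes the objective itself prefers collapse, and then no optimizer can help. To tell the two apart, one must know the global minimum of the objective.

For an input $x$, a target $y$ and a latent variable $z$, that objective is
\begin{equation}\label{eq:elbo}
\E_x\big[-\E_{q(z|x)}\log p(y|z)\big]+\beta\,\E_x\KL\big(q(z|x)\,\|\,p(z)\big),
\end{equation}
where the prior is Gaussian and the likelihood is Gaussian with variance $\eta_{\rm dec}^2$. \citet[Theorem 2]{wang2022} minimized \eqref{eq:elbo} over linear encoders and decoders. They showed that a principal mode of variance $\zeta_i^2$ is discarded once $\beta\eta_{\rm dec}^2\ge\zeta_i^2$. In particular, collapse is complete if and only if $\beta\eta_{\rm dec}^2\ge\zeta_1^2$. The extensions of this criterion to nonlinear networks \citep{li2026a,li2026b} concern local stability.

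This paper treats the global problem without linearity, assuming only that the target has a finite second moment. The contributions are as follows:
\begin{itemize}
\item we show that the threshold for complete collapse lies in $[\kappa/3,\kappa]$ in every dimension, where $\kappa$ is the sub-Gaussian variance proxy of the target (Theorem~\ref{thm:main});
\item we show that the threshold is $(1-o(1))\kappa$ as $\kappa/\zeta_1^2\to\infty$, and find the exact worst-case error for a data-independent encoder variance (Theorem~\ref{thm:sharp});
\item for every $\beta$, we bound the optimal gain over collapse from both sides by squared distances from the target to sub-Gaussian targets (Theorem~\ref{thm:loss});
\item we give a necessary and sufficient condition for the linear solution to be optimal among all encoders and decoders (Theorem~\ref{thm:linear});
\item we show that, for almost every training set, the collapsed solution of a standard VAE is a local but not a global minimum on an interval of $\beta$ (Theorem~\ref{thm:generic}).
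\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} fixes the model. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} computes the threshold in examples, and Section~\ref{sec:outlook} lists what remains open. Complete proofs are in Appendix~\ref{app}.

\section{Related Works}\label{sec:related}

\textit{Linear Models.} \citet{lucas2019} related collapse in linear VAEs to probabilistic PCA. \citet{wang2022} handled a general target and a general $\beta$. \citet{dang2024} solved linear conditional and two-level hierarchical models, and \citet{ichikawa2023} studied a high-dimensional limit. In all of these the decoder is linear.

\textit{Nonlinear Models.} \citet{dai2020} showed that a nonlinear decoder can create a collapsed local minimum that is not global. \citet{li2026a} obtained the criterion $\beta\eta_{\rm dec}^2>\zeta_1^2$ for nonlinear Gaussian VAEs by a stability analysis. \citet{li2026b} extended it to partially collapsed states, and noted that perturbations of the encoder mean and of the encoder variance become unstable together. Higher-order terms and discontinuous transitions are left open there. \citet{doutsas2026} found local thresholds for affine decoders with general likelihoods and latent families. We know of no earlier two-sided estimate of the global threshold for a nonlinear Gaussian VAE on general data.

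\textit{Rate-Distortion Theory.} With unrestricted posteriors, \eqref{eq:elbo} is a rate-distortion Lagrangian \citep{alemi2018}. Its optimality conditions and its solution for Gaussian data are classical \citep{berger1971,lindsay1983}, and its phase transitions were studied by \citet{rose1994}. Our two exact criteria for unrestricted posteriors, in Theorems~\ref{thm:main} and~\ref{thm:linear}, are applications of those conditions. The upper bound $\kappa$ is a standard use of the entropy inequality \citep{bobkov1999,russo2016}. The main new step is the lower bound for \emph{Gaussian} encoders, which cannot realize the classical optimal channels. It encodes a single subset of the data, an idea related to the conspicuous subsets of \citet{wu2019} and to on-off signalling \citep{verdu1990}.

\section{Problem Setting}\label{sec:setting}

Let $y=f(x)\in\R^{d_2}$ satisfy $0<\E\|y\|^2<\infty$. The law of $x$ may be a population or a finite training set. The decoder can absorb a shift, so we take $\E y=0$. The latent variable lies in $\R^{d_1}$ with $d_1\ge1$, and after rescaling the prior is $\gamma=\mathcal N(0,I)$. The likelihood is $\mathcal N(g(z),\eta_{\rm dec}^2I)$, where $g$ is any measurable map and $\eta_{\rm dec}$ is fixed. Put $\tau=\beta\eta_{\rm dec}^2>0$. Up to a positive factor and an additive constant, \eqref{eq:elbo} equals
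\begin{equation}\label{eq:loss}
L(q,g)=\E\|y-g(z)\|^2+2\tau R(q),\qquad R(q)=\E_x\KL\big(q(\cdot|x)\,\|\,\gamma\big).
\end{equation}
We consider four nested families of encoders, with arbitrary measurable $\mu$ and $\sigma$:
\begin{itemize}
\item $\Qfix$: $q(z|x)=\mathcal N(\mu(x),I)$;
\item $\Qsh$: $q(z|x)=\mathcal N(\mu(x),\Sigma)$, with a learnable diagonal $\Sigma$ shared by all inputs;
\item $\Qdiag$: $q(z|x)=\mathcal N(\mu(x),{\rm diag}\,\sigma^2(x))$, the standard VAE;
\item $\Qall$: all conditional distributions.
\end{itemize}
The first two are the nonlinear versions of the models in Theorems 1 and 2 of \citet{wang2022}. The \emph{collapsed solution} is $q=\gamma$, $g=0$. Its loss is $L_0=\E\|y\|^2$.

\textbf{Notation}. The eigenvalues of $\E[yy^\top]$ are $\zeta_1^2\ge\zeta_2^2\ge\cdots$. They agree with the $\zeta_i^2$ of \citet{wang2022} when $y$ is linear in $x$, and in particular for autoencoding. The sub-Gaussian variance proxy of a random vector $e$ is
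\[
\kappa(e)=\inf\big\{s\ge 0:\ \E\exp(v^\top e)\le\exp(s\|v\|^2/2)\text{ for all }v\big\}\in[0,\infty],
\]
and $\kappa=\kappa(y)$. The variance explained by an encoder is $V(q)=\E\|\E[y|z]\|^2$. We write $\xi$ for a standard normal variable, $\varphi$ for its density, and $t_p$ for the solution of $\Pr(\xi>t_p)=p$. For an event $A$ determined by $x$, we always write
\[
p=\Pr(A),\qquad \bar p=1-p,\qquad H=\log(1/p),\qquad a=\E[y\one_A].
\]

\section{Main Results}\label{sec:main}

We begin with complete collapse and then turn to smaller $\tau$. Unless a family or a latent dimension is specified, each statement holds for all four families and every $d_1\ge1$.

\subsection{General Result}

The first proposition expresses the threshold as the largest explained variance per unit of KL cost.

\begin{proposition}\label{prop:ratio}
Let $\tau_c=\sup\{V(q)/(2R(q)):0<R(q)<\infty\}$. The collapsed solution is a global minimum if and only if $\tau\ge\tau_c$, and it is the only one if $\tau>\tau_c$. Moreover, $\zeta_1^2\le\tau_c\le\kappa$.
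\end{proposition}

\textit{Proof sketch}. The best decoder is $\E[y|z]$. A weak linear encoder gives the lower bound, and the entropy inequality gives the upper bound. $\square$

The two bounds can be arbitrarily far apart. The next proposition shows that the upper one has the right order.

\begin{proposition}\label{prop:event}
(a) For every $0<\kappa'<\kappa$, there is an event $A$ of the form ``$y$ lies in a given half-space'' with $0<p\le1/2$ and $\|a\|^2>\kappa'\varphi(t_p)^2$.

(b) Every event $A$ with $0<p\le 1/2$ satisfies $\tau_c\ge\|a\|^2/(3\varphi(t_p)^2)$.
\end{proposition}

\textit{Proof sketch}. If (a) fails, every projection of $y$ is dominated in convex order by $\mathcal N(0,\kappa')$. For (b), encode $\one_A$ by two means at distance $\sqrt{2\log(\bar p/p)}$. At this distance, $V$ has a closed form. $\square$

\subsection{Complete Collapse}

\begin{theorem}\label{thm:main}
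For every data distribution,
\[
\max(\zeta_1^2,\ \kappa/3)\ \le\ \tau_c\ \le\ \kappa .
\]
For $\Qall$, $\tau_c=\kappa$. In particular, collapse is globally optimal for some finite $\beta$ if and only if $y$ is sub-Gaussian.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:ratio} and~\ref{prop:event} and let $\kappa'\uparrow\kappa$. The equality for $\Qall$ is the case $k=0$ of Theorem~\ref{thm:linear}(a), whose proof does not use the present theorem.
\end{proof}

The lower bound needs very little capacity. In autoencoding, the model that beats collapse for $\tau<\kappa/3$ has one threshold unit in its encoder and one sigmoid unit in its decoder. The bounds $\kappa/3$ and $\kappa$ thus hold for every architecture that contains such models.

The factor $3$ disappears as $\kappa/\zeta_1^2\to1$. It also disappears in the opposite limit, where the linear theory is furthest off.

\begin{theorem}\label{thm:sharp}
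Let $\rho(r)$ be the infimum of $\tau_c/\kappa$ over all data, in all dimensions $d_2$, with $r\le\kappa/\zeta_1^2<\infty$. As $r\to\infty$,
\begin{align*}
1-\rho(r)&=(1+o(1))\sqrt{\frac{2\log\log r}{\log r}} &&\text{for $\Qfix$ and $\Qsh$},\\
0\le 1-\rho(r)&\le\Big(\frac32+o(1)\Big)\frac{\log\log r}{\log r} &&\text{for $\Qdiag$}.
\end{align*}
\end{theorem}

\textit{Proof sketch}. For large $r$, the event in Proposition~\ref{prop:event}(a) is rare. A rare event can be signalled reliably at KL cost $(1+o(1))pH$, either by moving the mean or, more cheaply, by shrinking the variance. Two-point data show that the first rate is attained. $\square$

\subsection{Partial Collapse and the Optimal Loss}

With a fixed encoder variance and enough latent coordinates, the linear model improves on $L_0$ by $\sum_i(\zeta_i-\sqrt\tau)_+^2$ \citep[Corollary 1]{wang2022}. This is the squared distance from $y$ to the targets with covariance at most $\tau I$. The nonlinear model obeys a similar soft-thresholding law, with the covariance constraint replaced by a sub-Gaussian one. Define
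\[
\Delta(s)=\inf\big\{\E\|y-e\|^2:\ e=e(x),\ \kappa(e)\le s\big\},\qquad G(\tau)=L_0-\inf_{d_1,q,g}L(q,g).
\]

\begin{theorem}\label{thm:loss}
(a) For all $\tau>0$ and $0<\theta<1$,
\[
\Delta(3\tau)\ \le\ G(\tau)\ \le\ \frac{\Delta(\theta\tau)}{1-\theta}.
\]
(b) Fix $d_1$, and let $(q,g)$ be a global minimum. Suppose that some coordinate $z_j$ is collapsed, that is, standard normal and independent of $x$ and the other coordinates jointly. Then the residual $e=y-\E[g(z)|x]$ satisfies $\kappa(e)\le3\tau$.

For $\Qall$, both parts hold with $\tau$ in place of $3\tau$.
\end{theorem}

\textit{Proof sketch}. Models can be combined by concatenating their codes and adding their decoders. Using a Poisson number of copies of each model turns the problem into a convex one, in the manner of Maurey's sampling argument \citep{pisier1981}. No model improves on the residual of the convex problem, so Theorem~\ref{thm:main} applies to that residual. $\square$

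\subsection{Optimality of the Linear Solution}

Write $y$ in principal axes. Let $k=\#\{i:\zeta_i^2>\tau\}$ and assume $k\le d_1$. Split $y=(y_+,y_-)$, where $y_+$ consists of the first $k$ coordinates. The \emph{linear solution} is the minimizer of \citet{wang2022} for an encoder that reads $y$:
\begin{equation}\label{eq:lin}
z_i=\frac{\lambda_i}{\zeta_i^2}\,y_i+\frac{\sqrt\tau}{\zeta_i}\,\xi_i,\qquad g_i^*(z)=\lambda_iz_i,\qquad\lambda_i=\sqrt{\zeta_i^2-\tau}\qquad(i\le k).
\end{equation}
The other latent coordinates are collapsed and the other outputs are zero. Its loss is
\begin{equation}\label{eq:linloss}
L_{\rm lin}=L_0-\sum_{i\le k}\Big(\zeta_i^2-\tau-\tau\log\frac{\zeta_i^2}{\tau}\Big).
\end{equation}

\begin{theorem}\label{thm:linear}
(a) The linear solution is a global minimum for $\Qall$ if and only if
\begin{equation}\label{eq:C}
y_+\text{ is Gaussian, and }\ \E\big[\exp(v^\top y_-)\,\big|\,z\big]\le\exp(\tau\|v\|^2/2)\ \text{ a.s.\ for every }v,
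\end{equation}
where $z$ is the code \eqref{eq:lin}. In that case, the global minima for $\Qsh$ and $\Qdiag$ are exactly the linear solutions, up to the choice of principal axes and the order of the latent coordinates.

(b) If the linear solution is a global minimum for $\Qsh$ or $\Qdiag$, then $y_+$ is Gaussian. If also $k<d_1$, then $\kappa(y_-)\le3\tau$.
\end{theorem}

When $y_+$ is Gaussian and independent of $y_-$, condition \eqref{eq:C} reads $\kappa(y_-)\le\tau$. On a finite training set, $y_+$ is not Gaussian for any $k\ge1$, so a nonlinear decoder always does strictly better.

\subsection{Implications}

\textbf{Local and global collapse differ.} In the linear model, a collapsed solution that is locally stable is also globally optimal \citep[Theorem 3]{wang2022}. For the standard nonlinear VAE this almost always fails.

\begin{theorem}\label{thm:generic}
Consider $\Qdiag$ on a finite training set. Suppose that $\E(v^\top y)^3\ne0$ for some top eigenvector $v$ of the covariance. Then:
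\begin{itemize}
\item[(a)] $\zeta_1^2<\tau_c<\kappa$;
\item[(b)] for $\zeta_1^2<\tau<\tau_c$, the collapsed solution is not a global minimum, but there is $\delta>0$ such that $L(q,g)>L_0$ whenever $0<R(q)\le\delta$;
\item[(c)] there is $R_*>0$ such that every global minimum has $R\ge R_*$ when $\tau<\tau_c$, whereas $R=0$ when $\tau>\tau_c$.
\end{itemize}
After centering, Lebesgue-almost every list of $n\ge3$ equally weighted targets satisfies the hypothesis.
\end{theorem}

Thus the spurious minimum exhibited by \citet{dai2020} has a generic counterpart, and the optimal KL term jumps at the threshold.

\textbf{What controls collapse.} The results have three further consequences:
\begin{itemize}
\item the tails of the data set the global threshold, and the covariance only bounds it from below;
\item enlarging the latent space or the posterior family multiplies the threshold by at most $3$;
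\item a data-dependent encoder variance can strictly raise the threshold (Theorem~\ref{thm:sharp}), although it has no effect in the linear model.
\end{itemize}

\section{Examples}\label{sec:examples}

The following computations hold for all four families and every $d_1$. They use Lemma~\ref{lem:rare} of the appendix, which gives, uniformly over the data,
\begin{equation}\label{eq:rare}
\tau_c\ge(1-o(1))\,\frac{\|\E[y|A]\|^2}{2\log(1/p)}\qquad\text{as }p\to0 .
\end{equation}

\textit{Gaussian mixtures.} Let $y$ be a finite mixture of laws $\mathcal N(0,C_j)$ with positive weights, and let $s=\max_j\lambda_{\max}(C_j)$. Clearly $\kappa\le s$. Take a unit eigenvector $v$ attaining $s$, and let $A=\{v^\top y>b\}$. Then $\|\E[y|A]\|\ge b$ and $\log(1/p)\sim b^2/(2s)$ as $b\to\infty$. Hence $\tau_c=s$ exactly. The widest component sets the threshold, however small its weight.

\textit{Independent blocks.} Let $y$ consist of $N$ independent copies $y^1,\dots,y^N$ of a centered vector, so that $\kappa=\kappa(y^1)$. Then $\tau_c\to\kappa$ as $N\to\infty$. To see this, put $T=\liminf_N\tau_c$. For a unit vector $v$, let $I_v$ be the Legendre transform of the cumulant generating function of $v^\top y^1$. For $b>0$ with $I_v(b)<\infty$, take $A=\{\sum_jv^\top y^j\ge Nb\}$. Then $p\to0$ and $\|\E[y|A]\|^2\ge Nb^2$. Cram\'er's theorem gives $N^{-1}\log(1/p)\to I_v(b)$ \citep[Section 2.2]{dembo1998}. By \eqref{eq:rare}, $I_v(b)\ge b^2/(2T)$ for all $v$ and $b$, and Legendre duality gives $\kappa\le T$.

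For binary pixels that are on with probability $u$, one has $\kappa=(1-2u)/(2\log\frac{1-u}{u})$ \citep{buldygin2013}. At $u=0.01$, the limiting threshold is about $0.107$, while $\zeta_1^2=0.0099$.

\textit{Finite training sets.} For $n$ equally weighted targets $y_j$, the inequality $n^{-1}e^{v^\top y_j}\le e^{\kappa\|v\|^2/2}$ at $v=y_j/\kappa$ gives $\kappa\ge\|y_j\|^2/(2\log n)$. Therefore $\tau_c\ge\sum_i\zeta_i^2/(6\log n)$. This far exceeds $\zeta_1^2$ when the effective rank $\sum_i\zeta_i^2/\zeta_1^2$ is much larger than $\log n$.

\section{Outlook}\label{sec:outlook}

For nonlinear models, the sub-Gaussian variance proxy takes over the role that the top eigenvalue has in the linear theory. Several questions remain. For Gaussian encoders and general data, we have located the threshold only up to a factor $3$, which we do not claim is optimal. Theorem~\ref{thm:generic} shows that it cannot be replaced by $1$. We have no matching bound for the second rate in Theorem~\ref{thm:sharp}, and the lower bound in Theorem~\ref{thm:loss}(a) allows the latent dimension to grow. Finally, the decoder variance is fixed throughout, and we have not studied whether gradient methods can cross the barrier of Theorem~\ref{thm:generic}(b).

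\appendix
\section{Proofs}\label{app}

Let $P$ be the law of $x$. When we specify only $z_1$, the other latent coordinates are collapsed. Since conditional expectation is an orthogonal projection,
\begin{equation}\label{eq:V}
V(q)=\max_g\ \big(2\E[y^\top g(z)]-\E\|g(z)\|^2\big)\ \ge\ \frac{\|\E[y\,u(z)]\|^2}{\E u(z)^2}
\end{equation}
for every nonzero square-integrable scalar function $u$.

\subsection{Proof of Proposition~\ref{prop:ratio}}

For a given $q$, the unique best decoder is $g=\E[y|z]$, and its loss is $L_0-V+2\tau R$. If $R=0$, then $q=\gamma$ and this decoder is zero. The claims about global minima follow.

Let $v$ be a unit top eigenvector and $z_1=\varepsilon v^\top y/\zeta_1+\xi$. Then $2R=\varepsilon^2$, and \eqref{eq:V} with $u=z_1$ gives $V\ge\zeta_1^2\varepsilon^2/(1+\varepsilon^2)$. Letting $\varepsilon\to0$ shows $\tau_c\ge\zeta_1^2$.

Suppose $\kappa<\infty$. Put $g=\E[y|z]$ and $F=(2y^\top g(z)-\|g(z)\|^2)/(2\kappa)$. The joint law of $(x,z)$ has divergence $R$ from $P\otimes\gamma$. The definition of $\kappa$, applied for each fixed $z$, gives $\E_{P\otimes\gamma}e^F\le1$. The Donsker--Varadhan inequality now yields
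\[
V/(2\kappa)=\E F\le R+\log\E_{P\otimes\gamma}e^F\le R.\qquad\square
\]

\subsection{Proof of Proposition~\ref{prop:event}}

(a) We use the standard stop-loss comparison. Suppose that the claim fails, and put $s=\sqrt{\kappa'}$. Passing to the complement of $A$ changes neither $\|a\|$ nor $\varphi(t_p)$. Hence $\|a\|\le s\varphi(t_p)$ for all half-spaces, where both sides vanish if $p\in\{0,1\}$. For a unit vector $v$ and $A=\{v^\top y>b\}$,
\[
\E(v^\top y-b)_+=v^\top a-bp\le s\varphi(t_p)-bp=\E\big[(s\xi-b)\one_{\xi>t_p}\big]\le\E(s\xi-b)_+ .
\]
For $\lambda>0$ we have $e^{\lambda w}=\int_\R(w-b)_+\lambda^2e^{\lambda b}\,db$. Integrating the last display therefore gives $\E e^{\lambda v^\top y}\le e^{\lambda^2s^2/2}$. Thus $\kappa\le\kappa'$, a contradiction.

(b) Let $B=\one_A$ and $z_1=m(B-p)+\xi$. This encoder is in $\Qfix$, and $2R=m^2p\bar p$. Put $\hat B=\E[B|z]$ and $\ell=\log(\bar p/p)$. The code depends on $x$ only through $B$, and $\E[y|B]=a(B-p)/(p\bar p)$. Hence
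\[
\E[y|z]=\frac{a(\hat B-p)}{p\bar p},\qquad V=\frac{\|a\|^2\,{\rm Var}\,\hat B}{p^2\bar p^2}.
\]
Given $B=1$, the log-odds of $\hat B$ equal $-\ell+m^2/2+m\xi$. With ${\rm sig}(u)=1/(1+e^{-u})$, we obtain
\begin{equation}\label{eq:psi}
\E\hat B^2=\E[B\hat B]=p\,\psi(m),\qquad\psi(m):=\E\,{\rm sig}(-\ell+m^2/2+m\xi).
\end{equation}
For $p<1/2$, choose $m^2=2\ell$. By symmetry $\psi(m)=1/2$, so ${\rm Var}\,\hat B=p(\bar p-p)/2$ and
\[
\frac V{2R}=\frac{\|a\|^2(\bar p-p)}{4\ell p^2\bar p^3}.
\]
Also,
\[
\frac{\ell}{\bar p-p}=\int_0^1\frac{du}{u\bar p+(1-u)p}\le\int_0^1\frac{du}{u\bar p+(1-u)p\bar p}=\frac H{\bar p^2}.
\]
Therefore
\begin{equation}\label{eq:binary}
\tau_c\ge\frac{\|a\|^2}{4p^2\bar pH}.
\end{equation}
For $p=1/2$, use \eqref{eq:V} with $u=z_1$ and let $m\to0$. This gives $\tau_c\ge4\|a\|^2$, which again implies \eqref{eq:binary}.

It remains to prove $\omega(t_p)^2\ge\frac43\bar pH$, where $\omega(t)=\varphi(t)/\Pr(\xi>t)$ is the normal hazard rate. This function is increasing and convex on $[0,\infty)$ \citep{sampford1953,gasull2014}, and $\omega'=\omega(\omega-t)$. Along $t=t_p$ we have $dH/dt=\omega$, so $d(\omega^2)/dH=2\omega'$. Thus $\omega^2$ is a convex function of $H$. At $t=1$, to four decimals,
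\[
H=1.8410,\qquad\omega^2=2.3260,\qquad2\omega'=1.6018 .
\]
The tangent there gives $\omega^2\ge1.6H-0.625$ for all $H\ge\log2$. It therefore suffices to show
\[
(0.2+e^{-H})H\ge15/32\qquad(H\ge\log2).
\]
The left side exceeds $0.485$ at $H=\log2$, and its derivative is at least $0.2-e^{-2}>0$. $\square$

\subsection{Proof of Theorem~\ref{thm:sharp}}

Put $\epsilon_H=\sqrt{2\log H/H}$.

\begin{lemma}\label{lem:rare}
As $p\to0$, with error terms that depend only on $p$,
\[
\tau_c\ge\frac{\|a\|^2}{2p^2H}\cdot\begin{cases}1-(1+o(1))\epsilon_H&\text{for $\Qfix$},\\ 1-(1+o(1))\dfrac{\log H}{H}&\text{for $\Qdiag$}.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $z_1$ have law $\nu$ on $A$ and law $\gamma_1=\mathcal N(0,1)$ off $A$, so that $R=p\KL(\nu\|\gamma_1)$. Suppose that $S\subset\R$ satisfies $\nu(S)\ge1-\delta$ and $\gamma_1(S)\le\delta p$. The decoder $g=(a/p)\one_S(z_1)$ in \eqref{eq:V} gives
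\[
V\ge\frac{\|a\|^2}p\Big(\nu(S)-\frac{1+p}p\gamma_1(S)\Big)\ge(1-3\delta)\frac{\|a\|^2}p .
\]
Hence $\tau_c\ge(1-3\delta)\|a\|^2/(2p^2\KL(\nu\|\gamma_1))$. Both choices below meet the conditions on $S$, because $\Pr(|\xi|>u)\le e^{-u^2/2}$ and $\varphi\le1/2$.

For $\Qfix$, take $u=\sqrt{2H+\log H}$, $S=(u,\infty)$, $\nu=\mathcal N(u+\sqrt{\log H},1)$ and $\delta=H^{-1/2}$. Then $\KL(\nu\|\gamma_1)=H(1+(1+o(1))\epsilon_H)$ and $\delta=o(\epsilon_H)$.

For $\Qdiag$, take $S=[-p/H,p/H]$, $\delta=1/H$ and $\nu=\mathcal N(0,\sigma^2)$ with $\sigma=p/(H\sqrt{2\log H})$. Then $\KL(\nu\|\gamma_1)\le\log(1/\sigma)=H+(1+o(1))\log H$.
\end{proof}

\textit{Lower bounds on $\rho$.} Fix $\kappa'\in(\pi\kappa/4,\kappa)$ and take $A$ from Proposition~\ref{prop:event}(a). Since $\omega(t_p)^2\ge\omega(0)^2=2/\pi$, the Cauchy--Schwarz inequality gives
\[
(2/\pi)\kappa'p^2<\|a\|^2\le\zeta_1^2p .
\]
Thus $p<2/r$, that is, $H>\log(r/2)$. The Mills bounds $t\varphi(t)/(1+t^2)\le\Pr(\xi>t)\le\varphi(t)/t$ give
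\[
\varphi(t_p)^2\ge p^2t_p^2\ge p^2(2H-\log H-O(1)).
\]
Hence $\|a\|^2/(2p^2H)\ge\kappa'\big(1-(\frac12+o(1))\frac{\log H}H\big)$. Apply Lemma~\ref{lem:rare}, note that $\log H/H$ decreases for large $H$, and let $\kappa'\uparrow\kappa$. This proves both upper bounds on $1-\rho(r)$.

\textit{Sharpness.} It suffices to treat $\Qsh$. Let $x=y=B-p$, where $B$ is Bernoulli with mean $p$. Then $\zeta_1^2=p\bar p$. The inequality $pe^{\lambda\bar p}\le e^{\kappa\lambda^2/2}$ at $\lambda=\bar p/\kappa$ gives $\kappa\ge\bar p^2/(2H)$. Choose a small $p$ with $\bar p/(2pH)=r$. Then $\kappa/\zeta_1^2\ge r$ and $H\sim\log r$.

Fix $s\in(0,1)$ and put $M=2H(1+s\epsilon_H)$. We show that $\tau_c\le(1+O(pH))/M$ for small $p$. This gives $\tau_c/\kappa\le1-(s-o(1))\epsilon_H$, and letting $s\uparrow1$ finishes the proof.

For an encoder in $\Qsh$, let $m_j$ be the difference of its two means in coordinate $j$, divided by $\sigma_j$. Put $m^2=\sum_jm_j^2$. We may assume $m>0$, since otherwise $V=0$. Minimizing over each $\sigma_j$ gives
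\[
2R\ge\sum_j\big(\sigma_j^2(1+p\bar pm_j^2)-1-\log\sigma_j^2\big)\ge\sum_j\log(1+p\bar pm_j^2)\ge\log(1+p\bar pm^2).
\]
The law of the likelihood ratio depends only on $m$, so \eqref{eq:psi} applies and $V={\rm Var}\,\hat B\le p\psi(m)\le p$. This settles the case $m^2\ge M$. For $m^2<M$ we have $2R\ge(1-O(pH))pm^2$, so it suffices to prove $V/(pm^2)\le1/M$. There are four ranges.
\begin{enumerate}
\item $m^2\le H/2$. Let $q_0,q_1$ be the two posterior densities. Then
\[
V=p^2\bar p^2\int\frac{(q_1-q_0)^2}{pq_1+\bar pq_0}\le p^2(e^{m^2}-1)\le p^{3/2}m^2 .
\]
\item $H/2\le m^2\le3H/2$. Since ${\rm sig}(u)\le e^{u/6}$, we get $\psi(m)\le\exp(-\ell/6+7m^2/72)=o(1)$. So $\psi(m)/m^2=o(1/H)$.
\item $3H/2\le m^2\le2\ell$. Here $\psi(m)\le1/2$, so $\psi(m)/m^2\le1/(3H)$.
\item $2\ell\le m^2<M$. The log-odds in \eqref{eq:psi} are negative when $\xi<-(m/2-\ell/m)$, and
\[
m/2-\ell/m\le\frac{M-2\ell}{2\sqrt M}=(s+o(1))\sqrt{\log H}.
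\]
This event has probability at least $H^{-s^2/2-o(1)}$, which exceeds $4\epsilon_H$ for large $H$. Hence $\psi(m)/m^2\le(1-2\epsilon_H)/(2\ell)\le1/M$. $\square$
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:loss}}

Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $L^2(P;\R^{d_2})$.

\textit{Upper bound in (a).} Let $\kappa(e)\le\theta\tau$, which forces $\E e=0$. The triangle inequality and Proposition~\ref{prop:ratio}, applied to the target $e$, give $\sqrt V\le|y-e|+\sqrt{2\theta\tau R}$. Hence $V\le|y-e|^2/(1-\theta)+2\tau R$. Now take the infimum over $e$.

\textit{Lower bound in (a).} To each model of finite loss in the given family, attach the pair
\[
h(x)=\E[g(z)|x],\qquad c=\E\|g(z)\|^2+2\tau R(q).
\]
Its loss on a target $e$ is $|e|^2-2\langle e,h\rangle+c$. We use the following consequence of Theorem~\ref{thm:main}:
\begin{equation}\label{eq:noimprove}
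\text{if }2\langle e,h\rangle\le c\text{ for all models with $d_1=1$, then }\kappa(e)\le3\tau .
\end{equation}
Indeed, constant decoders force $\E e=0$, and the hypothesis then says that collapse is optimal for the target $e$. For $\Qall$ the conclusion improves to $\kappa(e)\le\tau$.

Given finitely many models, draw their codes independently given $x$, concatenate the codes and add the decoders. The result stays in the same family, and its loss is
\begin{equation}\label{eq:sum}
\Big|y-\sum_jh_j\Big|^2+\sum_j\big(c_j-|h_j|^2\big).
\end{equation}
Now use $N_j$ copies of model $j$, where the $N_j$ are independent Poisson variables with means $\alpha_j\ge0$. Since ${\rm Var}\,N_j=\E N_j$, the expectation of \eqref{eq:sum} is $|y-\sum_j\alpha_jh_j|^2+\sum_j\alpha_jc_j$. Some deterministic choice of the $N_j$ does at least as well. Therefore
\[
L_0-G(\tau)\le\inf_{(h,c)\in\mathcal K}J(h,c),\qquad J(h,c)=|y-h|^2+c,
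\]
where $\mathcal K\subset L^2\times[0,\infty)$ is the closed convex cone generated by all the pairs.

The function $J$ is continuous, convex and coercive on $\mathcal K$, so it has a minimizer $(h^*,c^*)$. Put $e=y-h^*$. Differentiating in the direction of a generator $(h,c)$ gives $2\langle e,h\rangle\le c$, so \eqref{eq:noimprove} applies. Differentiating along the ray through $(h^*,c^*)$ gives $c^*=2\langle e,h^*\rangle$. Hence
\[
J(h^*,c^*)=|e|^2+2\langle e,h^*\rangle=L_0-|y-e|^2\le L_0-\Delta(3\tau).
\]

\textit{Part (b).} The optimal decoder $\E[y|z]$ does not depend on the collapsed coordinate. Replace that coordinate by any one-dimensional model, with pair $(h,c)$. By \eqref{eq:sum}, the loss changes by $c-2\langle e,h\rangle$. This is nonnegative by optimality, so \eqref{eq:noimprove} applies. $\square$

\subsection{Proof of Theorem~\ref{thm:linear}}

Define
\[
Z(y)=\int e^{-\|y-g^*(z)\|^2/(2\tau)}\gamma(dz)=e^{-\|y_-\|^2/(2\tau)}\prod_{i\le k}\frac{\sqrt\tau}{\zeta_i}e^{-y_i^2/(2\zeta_i^2)},
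\]
and put $K(y,u)=e^{-\|y-u\|^2/(2\tau)}/Z(y)$ and $D(u)=\E K(y,u)$. By \eqref{eq:linloss}, $L_{\rm lin}=-2\tau\E\log Z(y)$.

Suppose that $y_+$ is Gaussian. Then, for $u=(u_+,u_-)$,
\[
D(u)=e^{-\|u_-\|^2/(2\tau)}\int\E\big[e^{u_-^\top y_-/\tau}\,\big|\,y_+\big]\ \mathcal N(u_+,\tau I)(dy_+).
\]
Under \eqref{eq:lin}, the law of $y_+$ given $z$ is $\mathcal N(g^*_+(z),\tau I)$, and $y_-$ is independent of $z$ given $y_+$. So the inequality in \eqref{eq:C} says that, for each $u_-$, we have $D(u)\le1$ for almost every $u_+$. By Fatou's lemma, this is equivalent to $D\le1$ everywhere.

\textit{Sufficiency.} Assume \eqref{eq:C}. Let $(q,g)$ have finite loss, and let $w_x$ be the density of $q(\cdot|x)$ with respect to $\gamma$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\frac{L(q,g)-L_{\rm lin}}{2\tau}=\E\log\frac{w_x(z)}{K(y,g(z))}\ge-\log\int D(g(z))\,\gamma(dz)\ge0 .
\end{equation}

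\textit{Uniqueness.} This step is close to the rigidity argument of \citet{shekhovtsov2022}. Assume \eqref{eq:C} and let $(q,g)$ be a global minimum for $\Qsh$ or $\Qdiag$. Equality in \eqref{eq:jensen} forces $w_x(z)=K(y,g(z))$ almost everywhere. Averaging over $x$ shows that $z$ has density $D(g(z))\le1$ with respect to $\gamma$, so $z\sim\gamma$.

Since the encoder is Gaussian, for almost every $y$ the function $y^\top g(z)-\|g(z)\|^2/2$ agrees almost everywhere with a polynomial in $z$ of degree at most two. Because $y$ is centered, the differences of these values of $y$ span a subspace containing its support. This subspace also contains the values of $g=\E[y|z]$. Taking differences therefore shows that $g$ is a polynomial of degree at most two. Then $\|g\|^2$ also has degree at most two, so $g$ is affine. As $\E g(z)=0$, we can write $g(z)=Uz$.

Now $w_x=K$ gives $q(\cdot|x)=\mathcal N(\Sigma U^\top y/\tau,\Sigma)$ with $\Sigma=(I+U^\top U/\tau)^{-1}$. Since $\Sigma$ is diagonal, the columns $u_j$ of $U$ are orthogonal. Moreover,
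\[
U=\E[yz^\top]=\E[yy^\top]U\Sigma/\tau .
\]
So each nonzero $u_j$ is an eigenvector of the covariance with eigenvalue $\tau+\|u_j\|^2$, and its latent coordinate has the form \eqref{eq:lin}. Each such coordinate lowers the loss by the corresponding term of \eqref{eq:linloss}. These terms are positive, so all $k$ modes occur.

\textit{Necessity.} Suppose that the linear solution is optimal for $\Qsh$, $\Qdiag$ or $\Qall$. Then $g^*(z)=\E[y|z]$. We recall why this forces Gaussianity \citep[see][]{akyol2012}. The encoder means satisfy $\E[\mu_i|z]=(1-\sigma_i^2)z_i$. Differentiating the marginal density $\bar q$ of $z$ gives
\[
\partial_i\log\bar q(z)=\big(\E[\mu_i|z]-z_i\big)/\sigma_i^2=-z_i .
\]
Thus $z\sim\gamma$. Dividing by the characteristic function of the noise in \eqref{eq:lin} shows that $y_+$ is Gaussian.

Now suppose that it is optimal for $\Qall$. If $g(z)$ has law $\nu$ under $\gamma$, the encoder with $w_x(z)\propto e^{-\|y-g(z)\|^2/(2\tau)}$ has loss $-2\tau\E\log\int e^{-\|y-u\|^2/(2\tau)}\nu(du)$. Every law $\nu$ on $\R^{d_2}$ arises from some measurable $g$. Take $\nu=(1-\varepsilon)\nu^*+\varepsilon\delta_u$, where $\nu^*$ corresponds to $g^*$. Optimality gives
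\[
\E\big[\varepsilon^{-1}\log(1-\varepsilon+\varepsilon K(y,u))\big]\le0 .
\]
The integrand is at least $-2$ for $\varepsilon\le1/2$. Fatou's lemma as $\varepsilon\to0$ yields $D(u)\le1$, which completes (a).

\textit{Part (b).} Gaussianity was shown above. If $k<d_1$, apply Theorem~\ref{thm:loss}(b). The residual of the linear solution contains $y_-$ as a block of coordinates, so $\kappa(y_-)\le3\tau$. $\square$

\subsection{Proof of Theorem~\ref{thm:generic}}

\textit{Step 1: $\tau_c>\zeta_1^2$.} Normalize $v$ and put $s=v^\top y/\zeta_1$. For small $|\varepsilon|$, let $z_1\sim\mathcal N(0,1+\varepsilon s)$. Then
\[
2R=\E[\varepsilon s-\log(1+\varepsilon s)]=\tfrac12\varepsilon^2-\tfrac13\varepsilon^3\E s^3+O(\varepsilon^4).
\]
Inequality \eqref{eq:V} with $u=z_1^2-1$ gives $V\ge\zeta_1^2\varepsilon^2/(2+3\varepsilon^2)$. Hence
\[
V/(2R)\ge\zeta_1^2\big(1+\tfrac23\varepsilon\,\E s^3+O(\varepsilon^2)\big).
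\]
Choose $\varepsilon$ with the sign of $\E s^3$.

\textit{Step 2: $\limsup_{R\to0}V/(2R)\le\zeta_1^2$.} An encoder is described by the finite vector $\vartheta=(\mu(x),\log\sigma(x))_x$. The sublevel sets of $R$ are compact, $R$ vanishes only at $\vartheta=0$, and $R\asymp\|\vartheta\|^2$ near $0$. Near $0$, each density $w_x=dq(\cdot|x)/d\gamma$ is a smooth function of $\vartheta$ with values in $L^4(\gamma)$. The $\chi^2$ divergence and twice the KL divergence have the same quadratic term, namely the Fisher information. Therefore
\[
\chi^2:=\E\int(w_x-1)^2d\gamma=(2+o(1))R,\qquad\E\int(w_x-1)^4d\gamma=O(R^2).
\]
Let $g=\E[y|z]$, which is bounded by $\max\|y\|$. Put $N^2=\int\|g\|^2d\gamma$ and $\bar w=\E_xw_x$. For fixed $\varepsilon\in(0,1)$, Markov's inequality gives $\gamma(\bar w<1-\varepsilon)=O(R^2)$. Using $\E y=0$ and the Cauchy--Schwarz inequality,
\begin{align*}
V&=2\int g^\top\E_x[y(w_x-1)]\,d\gamma-\int\|g\|^2\bar w\,d\gamma\\
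&\le2\zeta_1N\chi-(1-\varepsilon)N^2+O(R^2)\le\frac{\zeta_1^2\chi^2}{1-\varepsilon}+O(R^2).
\end{align*}
Let $R\to0$ and then $\varepsilon\to0$. Together with Proposition~\ref{prop:ratio}, this proves (b).

\textit{Step 3: the supremum is attained.} The maximum in \eqref{eq:V} may be restricted to decoders bounded by $\max\|y\|$. So $V$ is continuous in total variation, and hence in $\vartheta$. Also, $V/(2R)\le L_0/(2R)\to0$ as $R\to\infty$. By Steps 1 and 2 and compactness, $\tau_c$ is attained by an encoder $q_*$ with $R_*:=R(q_*)>0$. With its best decoder, it is a global minimum at $\tau=\tau_c$.

If $\tau_c=\kappa$, then \eqref{eq:C} holds at $\tau=\tau_c$ with $k=0$. Theorem~\ref{thm:linear}(a) would force $R_*=0$. Thus $\tau_c<\kappa$, which proves (a).

Let $q$ be optimal at some $\tau<\tau_c$. Adding the inequalities
\[
V(q)-2\tau R(q)\ge V(q_*)-2\tau R_*,\qquad V(q_*)-2\tau_cR_*\ge V(q)-2\tau_cR(q)
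\]
gives $R(q)\ge R_*$. With Proposition~\ref{prop:ratio}, this proves (c).

\textit{Step 4: genericity.} Draw the $n\times d_2$ matrix of targets with independent standard normal entries. This law has the same null sets as Lebesgue measure. After centering, it is invariant under orthogonal maps of the hyperplane $\{u\in\R^n:\sum_ju_j=0\}$. The top singular value is almost surely simple, so the top left singular vector $u$ is, up to sign, uniform on the unit sphere of that hyperplane. The scores $v^\top y_j$ are proportional to $u_j$. The homogeneous polynomial $\sum_ju_j^3$ is nonzero at $(2,-1,-1,0,\dots,0)$, so it vanishes only on a null subset of the sphere. $\square$

\end{document}
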